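# Minimax Optimal Dual Control of Positive Systems: An Exact Solution in Every Dimension for Non-Cancelling Inputs of Unknown Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

Bencherki, Meijer and Rantzer recently computed the minimax dual control value of a scalar positive system with unknown input sign, and left the vector case open. We solve the problem in every state dimension, for a linear state cost and positivity-preserving input bounds $|u|\le Ex$, provided that the inputs do not cancel each other. This covers all single-input systems and all systems with a nonnegative input matrix. One explicit vector recursion determines, for every disturbance penalty, whether the value is finite and what it equals. It thereby also determines the optimal $\ell_1$-gain. An optimal controller stores only a sign estimate and the previous state, and reverses the estimate with an explicit probability. Without the non-cancellation condition, deciding finiteness is NP-hard. We also find the optimal gain for a continuum of scalar models and, under an explicit condition on the penalty, the optimal cost when actuators acting on disjoint states have independent unknown signs. Finally, in the original scalar problem with $a\ge\frac12$, we prove that certainty equivalence attains the optimal gain under disturbances of both signs.

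## 1 Introduction

A controller for an uncertain plant influences both the state and the information that later decisions will rely on. Feldbaum [3] called the resulting design problem dual control. In its minimax form, which goes back to Didinsky and Başar [4], an adversary selects the plant and the disturbances, and the controller seeks the best guarantee against both.

Few such games have been solved exactly. For quadratic costs, Vinnicombe [5] studied scalar systems with sign uncertainty, and Rantzer [6] derived gain bounds for finite model sets from a Bellman inequality. Randomized inputs led to exact solutions for fully actuated systems [7] and for certain problems on cones [8], and to a solution of the Bellman inequality for single-input systems [9]. For a peak criterion, Ho [10] found the exact value for a scalar system with an unknown pole.

Positive systems with linear costs are a natural place to look for further exact solutions, because their model-based Bellman equations reduce to equations for a single vector [11–13]. Bencherki and Rantzer [2] treated finite sets of positive systems through a Bellman inequality. The closest work to ours is that of Bencherki, Meijer and Rantzer [1], who obtained the exact value and optimal gain for a scalar system with unknown input sign. Their input bound allows the state to be driven to zero in one step. They list vector-valued systems and richer uncertainty as open directions, and ask whether certainty equivalence remains gain optimal when disturbances may be negative. We address all three questions.

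We borrow two ideas from [1, 6]: the adversary is viewed as choosing the next state, and the costs of the two models are averaged. Our controller maintains a separate cost guarantee for each model. This idea comes from the strategies of the uninformed player in games with incomplete information [14, 15].

### 1.1 Contributions

*(C1).* For non-cancelling inputs with one common unknown sign, we determine the finiteness region, the value and an optimal policy in every dimension and for every disturbance penalty (Theorem 1). The infinite-horizon values and thresholds of [1] are a special case. The optimal gain is approximated from both sides by linear programs.

*(C2).* We find the optimal gain for a continuum of scalar models with uncertain pole, input gain and sign (Theorem 2). For $m$ actuators on disjoint states with independent signs, we find the optimal cost under an explicit condition on the penalty (Theorem 3).

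*(C3).* We answer the certainty-equivalence question of [1] affirmatively (Theorem 4). We also give a two-state system in which no deterministic controller attains the optimal gain.

*(C4).* For general input matrices, we give a sufficient condition under which the value is explicit, and prove that deciding finiteness is NP-hard (Theorem 5).

### 1.2 Organization

Section 2 recalls the scalar results and explains why a different controller is needed. Section 3 states the game and two general bounds. The exact solutions are in Section 4, and fundamental limitations are in Section 5. Section 6 lists open problems. The proofs are in Appendices A and B and use no theorem of [1].

## 2 Preliminaries and previous work

### 2.1 Notation

Inequalities, absolute values and maxima of vectors and matrices act entry by entry, and $y_+:=\max\{y,0\}$. We write $\mathbf e_i$ for the $i$-th unit vector and $\mathbf 1:=\sum_i\mathbf e_i$. The $j$-th column of $B$ is $B_j$, and the $j$-th row of $E$ is $E_j$.

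### 2.2 Minimax dual control for scalar positive systems

The system considered in [1] is
$$x_{t+1}=ax_t+\sigma bu_t+w_t\ge0,\qquad |bu_t|\le ax_t,$$
with unknown $\sigma\in\{\pm1\}$ and stage cost $x_t-\gamma|w_t|$. According to [1, Theorems 2 and 3], the value is finite exactly when $\gamma\ge\gamma_\star$, where
$$\begin{aligned}
a\ge\tfrac12:&\quad \gamma_\star=1+2a,&& J_\star(x_0)=(1+a)x_0,\\
a<\tfrac12:&\quad \gamma_\star=\tfrac1{1-a},&& J_\star(x_0)=\max\{1+a,\tfrac{1-a\gamma}{1-2a}\}\,x_0 .
\end{aligned}\tag{2.1}$$
The controller of [1] is driven by the histories
$$z_t^{(\pm)}=\sum_{\tau<t}|x_{\tau+1}-ax_\tau\mp bu_\tau|.\tag{2.2}$$
As realized in [1, Lemma 1], it applies $u_t=\pm ax_t/b$. The probability of the plus sign is the projection onto $[0,1]$ of
$$\frac12+\frac{\gamma\,(z_t^{(+)}-z_t^{(-)})}{4ax_t}.\tag{2.3}$$

### 2.3 Motivation and challenges

Our results confirm (2.1). However, rule (2.3), evaluated on the realized histories, need not attain this value when the disturbance reacts to the realized input, as it may in [1].

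**Example 1.** Let $a=b=\sigma=x_0=1$ and $\gamma=3$, so that (2.1) gives the value $2$. The adversary takes $w_0=2$ if $u_0=-1$, and uses no other disturbance.

If $u_0=1$, then $x_1=2$ and the cost is at least $3$. If $u_0=-1$, then $x_1=2$ and $(z_1^{(+)},z_1^{(-)})=(2,0)$, so (2.3) forces $u_1=2$. Then $x_2=4$ and $(z_2^{(+)},z_2^{(-)})=(2,4)$, so $x_3=8$ with probability $\frac18$. This branch has expected cost at least $1+2+4+1-6=2$. The two branches are equally likely, so the expected cost is at least $\frac52$.

We therefore construct a different policy. The vector case has a further difficulty. A state may cause large future costs while allowing little or no probing now, and the adversary can steer toward such states. As a result, the value need not be linear, or even monotone, in the initial state.

## 3 General framework

### 3.1 Minimax dual control under randomized inputs

Fix $E\in\mathbb R_+^{m\times n}$, a penalty $\gamma\in\mathbb R^n_+$, and $s\in\mathbb R^n$ with strictly positive entries. Let $\mathcal M$ be a set of models.

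**Assumption 1.** Every $(A,B)\in\mathcal M$ satisfies $|B|E\le A$.

Thus $Ax+Bu\ge0$ whenever $x\ge0$ and $|u|\le Ex$.

**Problem 1.** For $x_0\ge0$, find $J_\star(x_0):=\inf_\mu J_\mu(x_0)$ and a minimizing policy, where
$$J_\mu(x_0):=\sup_{(A,B)\in\mathcal M,\;w,\;T}\ \mathbb E\sum_{t=0}^T\bigl(s^\top x_t-\gamma^\top|w_t|\bigr),$$
subject to
$$x_{t+1}=Ax_t+Bu_t+w_t\ge0,\qquad |u_t|\le Ex_t.$$

A policy $\mu$ selects $u_t$ as a Borel function of $x_0,\dots,x_t$ and its own random draws. The adversary knows the policy, and fixes the model and the horizon before any draw is made. The disturbance $w_t$ is integrable and may depend on the model and on the play up to and including $u_t$. This is [1, Problem 1] with zero input cost, as in the scalar theorems of that paper.

The *optimal $\ell_1$-gain* $\gamma_\star$ is the infimum of the numbers $g\ge0$ for which some policy has $J_\mu(0)\le0$ with $\gamma=g\mathbf 1$. Except in Section 4.3, we take
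$$\mathcal M=\{(A,\sigma B):\sigma=\pm1\},\qquad D:=|B|E.$$

### 3.2 The problem with known sign

Following [11, 12], define
$$p_0=0,\qquad p_{k+1}=s+A^\top p_k-E^\top|B^\top p_k|.$$
For either sign and all $x\ge0$,
$$p_{k+1}^\top x=\min_{|u|\le Ex}\bigl[s^\top x+p_k^\top(Ax+\sigma Bu)\bigr].$$
By induction, $p_k$ is nondecreasing, and every disturbance-free trajectory satisfies
$$\sum_{t=\tau}^{\tau+k-1}s^\top x_t\ge p_k^\top x_\tau.\tag{3.1}$$

**Assumption 2.** The sequence $p_k$ is bounded. Its limit is denoted by $p$.

This assumption is necessary for a finite value. If the $i$-th entry of $p_k$ is unbounded, then by (3.1) the single disturbance $w_0=\mathbf e_i$ gives infinite cost against every policy.

Choose a diagonal matrix $S$ with diagonal entries $\pm1$ such that $SB^\top p=|B^\top p|$, and set
$$K:=SE,\qquad c:=E^\top|B^\top p|,\qquad h_1:=s+A^\top p=p+c.\tag{3.2}$$
Then $p^\top BK=c^\top$. The optimal disturbance-free feedback for a known sign is $u=-\sigma Kx$.

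### 3.3 Lower and upper bounds

The lower bound comes from an adversary that produces the same observations under both signs for a while, and then stops disturbing.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Fix a policy $\mu$, an integer $\tau\ge0$, and continuous maps $v_0,\dots,v_{\tau-1}$ with values in $\mathbb R^n_+$. If $\mu$ is run on the states $x_{t+1}=v_t(x_t,u_t)$, then*
$$J_\mu(x_0)\ge\mathbb E\Big[\sum_{t<\tau}\big(s^\top x_t-\gamma^\top\max\{|x_{t+1}-Ax_t|,|Bu_t|\}\big)+h_1^\top x_\tau\Big].$$

For the upper bound, let $H:\mathbb R_+^n\to\mathbb R$ be given. The policy $\mu_H$ draws $\hat\sigma_0$ uniformly from $\{\pm1\}$ and applies
$$u_t=-\hat\sigma_tKx_t.$$
After observing $x_{t+1}$, it reverses the estimate with probability
$$q_t=\min\left\{1,\ \frac{\gamma^\top|\varepsilon_t|-p^\top\varepsilon_t}{2\,(H(x_{t+1})-p^\top x_{t+1})}\right\},\qquad \varepsilon_t:=x_{t+1}-(A-BK)x_t,\tag{3.3}$$
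using a fresh random draw. Here and below, a reversal probability is set to zero if its denominator vanishes.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Suppose that $H$ is Borel, that $h_1^\top x\le H(x)\le\gamma^\top x$ for $x\ge0$, and that*
$$s^\top x+H(v)-\gamma^\top\max\{|v-Ax|,|BKx|\}\le H(x)\qquad\text{for all }x,v\ge0.\tag{3.4}$$
*Then $J_{\mu_H}(x_0)\le H(x_0)$ for every $x_0\ge0$.*

*Proof of Propositions 1 and 2.* See Appendix B.1. ∎

## 4 Vector case

The two bounds meet when the model-based feedback also excites every state as strongly as the constraints allow.

**Assumption 3 (Non-cancelling inputs).** The matrix $S$ can be chosen so that no row of $BS$ contains both a positive and a negative entry.

With this choice, $|BKx|=Dx$ for all $x\ge0$. The assumption holds automatically if $m=1$, if $B\ge0$, or if each row of $B$ has at most one nonzero entry. It requires neither full actuation nor a deadbeat closed loop.

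### 4.1 Exact solution

Starting from $h_1$ in (3.2), define $h_{k+1}:=\Phi_\gamma(h_k)$, where
$$\Phi_\gamma(h):=s+(A-D)^\top\max\{h,-\gamma\}+D^\top(2h_+-\gamma).\tag{4.1}$$
Let
$$\Gamma:=\{\gamma\in\mathbb R_+^n:\ h_k\le\gamma\text{ for all }k\ge1\}.$$

**Theorem 1.** *Let $\mathcal M=\{(A,B),(A,-B)\}$, and let Assumptions 1–3 hold.*

*(i) If $\gamma\notin\Gamma$, then $J_\star(x_0)=+\infty$ for every $x_0\ge0$.*

*(ii) If $\gamma\in\Gamma$, then for every $x_0\ge0$,*
$$J_\star(x_0)=\sup_{k\ge1}h_k^\top x_0\le\gamma^\top x_0.$$

*(iii) If $\gamma\in\Gamma$, the policy (3.3) with $H=J_\star$ is optimal from every initial state.*

*(iv) The set $\Gamma$ is nonempty, closed and convex, and $\gamma_\star=\min\{g:g\mathbf 1\in\Gamma\}$.*

*Proof.* See Appendix B.2. ∎

**Remark 1.** The adversary secures $h_k^\top x_0$ by hiding the sign for $k-1$ steps. The game therefore has the value of a deterministic optimal stopping problem. The nonlinear terms in (4.1) account for steps at which the adversary lowers a state in order to deprive the controller of probing.

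In one dimension, Theorem 1 gives a closed form for every level of input authority.

**Corollary 1.** *Let $n=m=1$, $s=E=1$, $A=a$ and $B=d$, where $0<d\le a<1+d$. The value is finite exactly when $\gamma\ge\gamma_\star$, and then*
$$\begin{aligned}
a+d\ge1:&\quad \gamma_\star=\tfrac{1+a+d}{1-a+d},&& J_\star(x_0)=\tfrac{1+d}{1-a+d}\,x_0,\\
a+d<1:&\quad \gamma_\star=\tfrac1{1-a},&& J_\star(x_0)=\max\big\{\tfrac{1+d}{1-a+d},\tfrac{1-d\gamma}{1-a-d}\big\}x_0.
\end{aligned}$$

*Proof.* See Appendix B.3. ∎

After rescaling the input, the setting of [1] is the case $d=a$, which gives (2.1). New behavior appears with two states.

**Example 2.** Let
$$A=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad B=\mathbf e_1,\qquad E=\mathbf e_1^\top,\qquad s=\mathbf 1,\qquad\gamma=g\mathbf 1.$$
Then $p=(1,2)^\top$, $h_1=(2,2)^\top$ and $h_2=(5-g,3)^\top$. The map $\Phi_\gamma$ is nondecreasing and depends only on the first entry of its argument. Hence $h_2\ge h_3\ge\cdots$ for $g\ge3$. It follows that $\gamma_\star=3$ and, for $g\ge3$,
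$$J_\star(\xi_1,\xi_2)=\max\{2\xi_1+2\xi_2,\ (5-g)\xi_1+3\xi_2\}.$$
For $g>5$, a small increase of $\xi_1$ from the point $(0,1)$ lowers the optimal cost, because it lets the controller probe earlier.

### 4.2 Realization of the optimal dual policy

If $h_{N+1}\le h_j$ for some $j\le N$, monotonicity of $\Phi_\gamma$ shows that only $h_1,\dots,h_N$ matter in Theorem 1. In general, finitely many vectors suffice for any prescribed accuracy in the gain.

Consider the problem of minimizing $g\ge0$ over $(g,\eta_1,\dots,\eta_N)$ subject to
$$\eta_1\ge h_1,\qquad \eta_{k+1}\ge\Phi_{g\mathbf 1}(\eta_k)\ \ (k<N),\qquad \eta_k\le g\mathbf 1\ \ (k\le N).\tag{4.2}$$
Introducing variables for the maxima in (4.1) makes this a linear program. Denote its value by $\underline g_N$. For $j\le N$, let $\overline g_{N,j}$ be the value after adding the constraint $\eta_j\ge\Phi_{g\mathbf 1}(\eta_N)$.

**Proposition 3.** *Under Assumptions 1–3,*
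$$\sup_N\underline g_N=\gamma_\star=\inf_{N,\;j\le N}\overline g_{N,j}.$$
*For every feasible point of the second program, the policy (3.3) with $\gamma=g\mathbf 1$ and $H(x)=\max_k\eta_k^\top x$ has gain at most $g$.*

*Proof.* See Appendix B.3. ∎

### 4.3 Richer uncertainty

In the scalar case, a two-parameter continuum of models can be added without changing the optimal gain. This includes stronger actuators, which do more harm when used with the wrong sign.

**Theorem 2.** *Let $n=m=1$, $s=E=1$ and $0<d\le a<1+d$. Suppose that*
$$\{(a,d),(a,-d)\}\subseteq\mathcal M\subseteq\{(a',b'):\ |b'|\le a'\le a,\ \ a'-|b'|\le a-d\}.$$

*(i) The optimal gain is the number $\gamma_\star$ in Corollary 1.*

*(ii) If $a+d\ge1$ and $\gamma\ge\gamma_\star$, then $J_\star(x_0)=\frac{1+d}{1-a+d}x_0$. An optimal policy draws $\hat\sigma_0$ uniformly, applies $u_t=-\hat\sigma_tx_t$, and reverses $\hat\sigma_t$ with probability*
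$$q_t=\min\left\{1,\ \frac{a+d}{2d}\cdot\frac{(x_{t+1}-(a-d)x_t)_+}{x_{t+1}}\right\}.$$

*Proof.* See Appendix B.4. ∎

Next, let each actuator have its own unknown sign. Write $I_j:=\{i:B_{ij}\ne0\}$ and $\Lambda_j(x):=2|B_j^\top p|E_jx$. For a transition from $x$ to $v$, put
$$\varepsilon^\pm:=v-(A\mp BK)x,\qquad \delta_j^\pm:=\sum_{i\in I_j}\big(\gamma_i|\varepsilon_i^\pm|-p_i\varepsilon_i^\pm\big),\tag{4.3}$$
where the subscript $i$ denotes an entry of a vector.

**Theorem 3.** *Let $\mathcal M=\{(A,B\operatorname{diag}\sigma):\sigma\in\{\pm1\}^m\}$, let Assumptions 1 and 2 hold, and let $I_1,\dots,I_m$ be disjoint. Suppose that*
$$\gamma\ge h_1,\qquad |B_j^\top p|\,E_j(A+D)\le\big((\gamma-p)^\top|B_j|\big)E_j\quad(j=1,\dots,m).\tag{4.4}$$
*Then $J_\star(x_0)=h_1^\top x_0$. An optimal policy draws each $\hat\sigma_j$ uniformly at time zero and applies $u_j=-\hat\sigma_j(Kx)_j$. After a transition from $x$ to $v$, it reverses $\hat\sigma_j$ with probability $q_j$, the projection onto $[0,1]$ of*
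$$\frac12+\frac{\delta_j^+-\delta_j^-}{2\Lambda_j(v)}.$$

*Proof.* See Appendix B.5. ∎

**Remark 2.** This controller handles $2^m$ models using $m$ bits and the previous state. Condition (4.4) holds for all sufficiently large $\gamma$ if $E$ has strictly positive entries. For $m=1$ it reads $h_2\le h_1\le\gamma$, which by Theorem 1 is also necessary for $J_\star(x)\equiv h_1^\top x$.

## 5 Fundamental limitations of dual control for positive systems

For the scalar system of Section 2.2, the gain of certainty equivalence was bounded by $\max\{1+2a,4a\}$ in [2], as reported in [1]. For $a\ge\frac12$, the bound $1+2a$ was obtained in [1, Theorem 4] for nonnegative disturbances only. We remove this restriction, using a storage function given by a maximum of terms, in the spirit of [6].

**Theorem 4.** *Let $a\ge0$, $\sigma\in\{\pm1\}$, $x_0\ge0$ and $x_{t+1}=ax_t+\sigma u_t+w_t\ge0$. Let $u_t=-k_tax_t$, where $k_t\in\{\pm1\}$ minimizes the history $z_t^{(k)}$ in (2.2) with $b=1$. For any tie-breaking rule and every $T$,*
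$$\sum_{t=0}^Tx_t\le(1+2a)\Big(x_0+\sum_{t=0}^T|w_t|\Big).$$
*In particular, certainty equivalence attains the optimal gain when $a\ge\frac12$.*

*Proof.* See Appendix B.6. ∎

In higher dimensions, randomization can improve the gain as well as the cost.

**Example 3.** Let
$$A=\begin{pmatrix}0&0\\2&1\end{pmatrix},\qquad B=\mathbf e_2,\qquad E=(2\ \ 1),\qquad s=\mathbf 1.$$
Here $p=\mathbf 1$ and $h_1=(3,2)^\top$. For $\gamma=3\cdot\mathbf 1$ we have $h_2=h_1$, so $\gamma_\star=3$.

Suppose that a deterministic policy has $J_\mu(0)\le0$ for $\gamma=g\mathbf 1$. Take $w_0=\mathbf e_1$. The resulting input $u_1$ does not depend on $\sigma$; put $\nu:=|u_1|$. Choosing $\sigma$ with $\sigma u_1=\nu$, and no further disturbance, gives $3+\nu\le g$. Proposition 1 with $x_1=\mathbf e_1$ and $x_2=(2+\nu)\mathbf e_2$ gives $5-g\le(g-2)\nu$. Hence $g\ge3$ and $5-g\le(g-2)(g-3)$, so
$$g\ge2+\sqrt3>\gamma_\star.$$

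When inputs can cancel, finding the most informative input becomes a combinatorial problem.

**Theorem 5.** *Let $\mathcal M=\{(A,B),(A,-B)\}$, and impose only Assumptions 1 and 2.*

*(i) If $A^\top c\le\lambda c$ and $\gamma\ge h_1+\lambda p$ for some $\lambda\ge0$, then $J_\star(x_0)=h_1^\top x_0$. The policy (3.3) with $H=J_\star$ is optimal.*

*(ii) Deciding whether $J_\star(0)$ is finite is NP-hard, even for integer data with $A^3=0$.*

*Proof.* See Appendix B.7. ∎

By contrast, Theorem 1 decides finiteness in polynomial time for nilpotent $A$ under Assumption 3. Indeed, entry $i$ in the recursions for $p_k$ and $h_k$ depends only on entries $j$ with $A_{ji}>0$. Both recursions therefore become constant after at most $n$ steps.

## 6 Conclusion and future work

For positive systems with non-cancelling inputs and one unknown sign, minimax dual control reduces to the recursion (4.1) in every dimension. The optimal controller needs no accumulated model errors. Three problems remain open:

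1. Allow a nonzero input cost.
2. Determine the value for independent signs when (4.4) fails.
3. Extend Theorem 2 to vector systems.

## Appendix A Auxiliary lemmata

We repeatedly use the identity
$$\tfrac12\big(|y-z|+|y+z|\big)=\max\{|y|,|z|\}.\tag{A.1}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(L1) Each entry of $\Phi_\gamma(h)$ is nondecreasing in $h$, nonincreasing in $\gamma$, and jointly convex and continuous. Moreover, $\Phi_\gamma(h)\ge s-A^\top\gamma$.*

*(L2) Define*
$$G_h(x,v):=s^\top x+h^\top v-\gamma^\top\max\{|v-Ax|,Dx\}.$$
*For every $h\in\mathbb R^n$ there is a matrix $L_h\ge0$ with $G_h(x,L_hx)=\Phi_\gamma(h)^\top x$ for all $x\ge0$. If $h\le\gamma$, then $G_h(x,v)\le\Phi_\gamma(h)^\top x$ for all $x,v\ge0$.*

*(L3) If $\gamma\ge h_1$ and $x,y,v\ge0$, then*
$$s^\top x+h_1^\top v-\gamma^\top\max\{|v-Ax|,y\}\le h_1^\top x+c^\top Ax-(\gamma-h_1)^\top y,$$
*with equality at $v=Ax+y$.*

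*Proof.* (L1) follows from (4.1), because $A-D\ge0$ and $D\ge0$.

For (L2), fix a coordinate $i$. Let $\eta,g,\alpha,d$ be the $i$-th entries of $h,\gamma,Ax,Dx$, so that $0\le d\le\alpha$. The function $r\mapsto\eta r-g\max\{|r-\alpha|,d\}$ has slopes $\eta+g$, $\eta$ and $\eta-g$ on the intervals $[0,\alpha-d]$, $[\alpha-d,\alpha+d]$ and $[\alpha+d,\infty)$. Choose
$$(L_hx)_i=\begin{cases}\alpha+d,&\eta\ge0,\\ \alpha-d,&-g\le\eta<0,\\ 0,&\eta<-g.\end{cases}$$
In each case the function takes the value $(\alpha-d)\max\{\eta,-g\}+d(2\eta_+-g)$. If $\eta\le g$, the slopes show that this is its maximum. Summing over $i$ proves (L2).

For (L3), let $z=\max\{|v-Ax|,y\}$. Since $h_1\ge0$, we have $h_1^\top v\le h_1^\top Ax+h_1^\top z$. Now use $z\ge y$ and $s+A^\top h_1=h_1+A^\top c$. Both inequalities are equalities at $v=Ax+y$. ∎

Let $\mathbb E_t$ denote conditional expectation given the play up to $x_{t+1}$, before the sign estimates are updated.

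**Lemma 2.** *If $V_t\ge0$ are integrable and*
$$s^\top x_t-\gamma^\top|w_t|+\mathbb E_tV_{t+1}\le V_t\qquad\text{for all }t,\tag{A.2}$$
*then the expected cost over every horizon is at most $\mathbb EV_0$.*

*Proof.* Take expectations, sum over $t\le T$, and drop $\mathbb EV_{T+1}\ge0$. ∎

In all applications, $V_t$ is bounded by a linear function of $x_t$. It is integrable because the disturbances are.

## Appendix B Proof of main results

### B.1 Proof of Propositions 1 and 2

*Proposition 1.* For each $\sigma$, let
$$w_t=v_t(x_t,u_t)-Ax_t-\sigma Bu_t\quad(t<\tau),\qquad w_t=0\quad(t\ge\tau).$$
These disturbances are bounded and admissible. The law of $(x_0,u_0,\dots,x_\tau,u_\tau)$ is the same for both signs. By (3.1), for each $\sigma$ and $k$,
$$J_\mu(x_0)\ge\mathbb E\Big[\sum_{t<\tau}\big(s^\top x_t-\gamma^\top|x_{t+1}-Ax_t-\sigma Bu_t|\big)+s^\top x_\tau+p_k^\top(Ax_\tau+\sigma Bu_\tau)\Big].$$
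Average over $\sigma$, apply (A.1), and let $k\to\infty$. ∎

*Proposition 2.* The hypotheses imply $\gamma\ge h_1\ge p$ and
$$\Lambda(x):=2(H(x)-p^\top x)\ge2c^\top x\ge0.$$
Fix the true sign $\sigma$, and define
$$V_t:=\begin{cases}p^\top x_t,&\hat\sigma_t=\sigma,\\ p^\top x_t+\Lambda(x_t),&\hat\sigma_t\ne\sigma.\end{cases}$$
Then $\mathbb EV_0=H(x_0)$, so it suffices to verify (A.2).

Write $x=x_t$, $v=x_{t+1}$, and
$$\varepsilon^\pm=v-(A\mp BK)x,\qquad\delta^\pm=\gamma^\top|\varepsilon^\pm|-p^\top\varepsilon^\pm\ge0.$$
By (3.2),
$$s^\top x+p^\top v-\gamma^\top|\varepsilon^\pm|=p^\top x+c^\top x\mp c^\top x-\delta^\pm.\tag{B.1}$$
Averaging these two identities and using (A.1) shows that (3.4) is equivalent to
$$2c^\top x+\Lambda(v)-\delta^+-\delta^-\le\Lambda(x).\tag{B.2}$$
Rule (3.3) gives $q_t\Lambda(v)=\min\{\Lambda(v),\delta^+\}$.

If $\hat\sigma_t=\sigma$, then $w_t=\varepsilon^+$. By (B.1), the left side of (A.2) is
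$$p^\top x-\delta^++q_t\Lambda(v)\le p^\top x=V_t.$$

If $\hat\sigma_t\ne\sigma$, then $w_t=\varepsilon^-$. The left side of (A.2) is
$$p^\top x+2c^\top x-\delta^-+(\Lambda(v)-\delta^+)_+.$$
When the last term vanishes, this is at most $p^\top x+\Lambda(x)$ because $2c^\top x\le\Lambda(x)$. Otherwise the same bound follows from (B.2). ∎

### B.2 Proof of Theorem 1

*Lower bound.* Fix $\mu$ and $k$. In Proposition 1, take $\tau=k-1$ and $x_{t+1}=L_{h_{k-1-t}}x_t$. Since $|Bu_t|\le Dx_t$, the equality in (L2) gives
$$s^\top x_t-\gamma^\top\max\{|x_{t+1}-Ax_t|,|Bu_t|\}\ge h_{k-t}^\top x_t-h_{k-1-t}^\top x_{t+1}.$$
The sum telescopes, and therefore
$$J_\mu(x_0)\ge h_k^\top x_0.\tag{B.3}$$

*Proof of (i).* Suppose that $(h_k-\gamma)^\top\mathbf e_i>0$. Precede the above trajectory by one step to $x_1=M\mathbf e_i$, where $M>0$. In Proposition 1, this step contributes at least $-M\gamma_i-\gamma^\top Ax_0$, because $Dx_0\le Ax_0$. Hence
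$$J_\mu(x_0)\ge M(h_k-\gamma)^\top\mathbf e_i-\gamma^\top Ax_0.$$
Let $M\to\infty$.

*Proof of (ii) and (iii).* Let $\gamma\in\Gamma$ and $H(x):=\sup_kh_k^\top x$. This function is Borel and satisfies $h_1^\top x\le H(x)\le\gamma^\top x$. By (L2),
$$G_{h_k}(x,v)\le h_{k+1}^\top x\le H(x)\qquad\text{for every }k.$$
Assumption 3 gives $|BKx|=Dx$, so taking the supremum over $k$ yields (3.4). Proposition 2 and (B.3) now give $J_{\mu_H}=J_\star=H$.

*Proof of (iv).* By (L1) and induction, each entry of $h_k$ is a continuous, convex and nonincreasing function of $\gamma$. Thus $\Gamma$ is closed, convex and upward closed.

Since $p\ge s$, we can choose $\kappa\ge1$ with $\kappa p\ge h_1$. Take $\gamma=2\kappa p$. Because $c\le D^\top p$,
$$\Phi_\gamma(\kappa p)=s+\kappa(A-D)^\top p\le\kappa(s+A^\top p-c)=\kappa p.$$
Hence $h_k\le\kappa p\le\gamma$ for all $k$, and $\Gamma$ is nonempty. The formula for $\gamma_\star$ follows from (i)–(iii) at $x_0=0$. ∎

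### B.3 Proof of Corollary 1 and Proposition 3

*Corollary 1.* Here $p=1/(1-a+d)$ and $h_1=(1+d)p$. For $h\ge0$ we have $\Phi_\gamma(h)=1+(a+d)h-d\gamma$. With $\bar\gamma:=(1+a+d)p$, this gives
$$h_2-h_1=d(\bar\gamma-\gamma).$$

If $\gamma\ge\bar\gamma$, the sequence $h_k$ is nonincreasing and $h_1\le\gamma$. The value is then $h_1x_0$.

If $\gamma<\bar\gamma$, then $h_{k+1}-h_k=(a+d)^{k-1}d(\bar\gamma-\gamma)>0$. For $a+d\ge1$ the sequence diverges. For $a+d<1$ it increases to $h_\infty=(1-d\gamma)/(1-a-d)$, and $h_\infty\le\gamma$ exactly when $\gamma\ge1/(1-a)$.

Finally, when $a+d<1$, we have $1/(1-a)<\bar\gamma$, and the expression for $h_\infty$ is at most $h_1$ exactly when $\gamma\ge\bar\gamma$. Theorem 1 gives the stated formulas. ∎

*Proposition 3.* By (L1), the constraints (4.2) are feasible at $g$ exactly when $h_k\le g\mathbf 1$ for $k\le N$. These sets of $g$ are closed half-lines with intersection $[\gamma_\star,\infty)$. This proves the first equality.

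At a feasible point of the second program, each $\Phi_{g\mathbf 1}(\eta_k)$ is dominated by one of $\eta_1,\dots,\eta_N$. By (L2), the function $H(x)=\max_k\eta_k^\top x$ satisfies the hypotheses of Proposition 2. Thus $\mu_H$ has gain at most $g$, and $\overline g_{N,j}\ge\gamma_\star$.

Conversely, take $\gamma=\gamma_\star\mathbf 1$ and $\epsilon>0$. The sequence $h_k$ lies between $s-A^\top\gamma$ and $\gamma$. It therefore has two terms $h_j,h_{N+1}$, with $j\le N$, such that
$$(1+\epsilon)|h_{N+1}-h_j|\le\epsilon s.$$
Set $g=(1+\epsilon)\gamma_\star$ and $\eta_k=(1+\epsilon)h_k$. Then $\Phi_{g\mathbf 1}(\eta_k)=(1+\epsilon)h_{k+1}-\epsilon s$, so all constraints hold. Hence $\overline g_{N,j}\le(1+\epsilon)\gamma_\star$. ∎

### B.4 Proof of Theorem 2

All lower bounds follow from Corollary 1. If $a+d<1$, the zero input has gain at most $1/(1-a)$ for every model in $\mathcal M$. It remains to prove the upper bound in (ii).

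Write $p=1/(1-a+d)$, so that $\gamma\ge(1+a+d)p$. Fix the true model $(a',b')$. Its closed-loop pole is $\alpha:=a'-|b'|$ when the sign estimate is correct, and $\omega:=a'+|b'|$ when it is wrong. If $b'=0$, designate either sign as correct.

Put $\beta:=\max\{d,\omega-a\}$. The restrictions on $\mathcal M$, together with $\alpha+\omega\le2a$, imply
$$d\le\beta\le a,\qquad\alpha\le a-\beta,\qquad\omega\le a+\beta,\qquad \omega=a+\beta\ \text{ if }\beta>d.\tag{B.4}$$
Let $R:=1/(1-a+\beta)\le p$. Set $V_t=Rx_t$ for a correct estimate and $V_t=(1+2\beta)Rx_t$ for a wrong one. Then
$$\mathbb EV_0=(1+aR)x_0\le(1+ap)x_0=(1+d)p\,x_0.$$

It suffices to verify (A.2). By homogeneity and continuity we may take $x_t=1$. Write $v=x_{t+1}$ and
$$f(v):=q_tv=\min\Big\{v,\ \tfrac{a+d}{2d}(v-a+d)_+\Big\}.$$
Since $R=1+(a-\beta)R$, inequality (A.2) becomes, for a correct and a wrong estimate respectively,
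$$R(v-a+\beta)+2\beta Rf(v)\le\gamma|v-\alpha|,\tag{B.5}$$
$$R(v-a-\beta)+2\beta R\,(v-f(v))\le\gamma|v-\omega|.\tag{B.6}$$

*Proof of (B.5).* For $v\le a-\beta$ we have $f(v)=0$, and the left side is nonpositive. For $v>a-\beta$,
$$f(v)\le\tfrac{a+d}{d+\beta}(v-a+\beta).$$
Indeed, the line on the right is positive there, passes through $(a+d,a+d)$, and has slope between $1$ and $\frac{a+d}{2d}$. Moreover,
$$(d+\beta)(1-a+\beta)-2\beta(1-a+d)=(\beta-d)(a+\beta-1)\ge0,$$
so $2\beta R/(d+\beta)\le p$. The left side of (B.5) is therefore at most $(1+a+d)p\,(v-a+\beta)$. By (B.4), this is at most $\gamma|v-\alpha|$.

*Proof of (B.6).* For $v\ge a+d$ we have $f(v)=v$, and the claim follows from $R\le\gamma$ and $\omega\le a+\beta$.

On $[0,a+d]$, the function $v-f(v)$ linearly interpolates the values $0$, $a-d$, $0$ at the points $0$, $a-d$, $a+d$. Comparing at these points gives
$$v-f(v)\le\tfrac{a-d}{d+\beta}(a+\beta-v).$$
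The left side of (B.6) is thus at most
$$R\Big(\tfrac{2\beta(a-d)}{d+\beta}-1\Big)(a+\beta-v).$$
Recall that $a-d<1$. If $\beta=d$, this expression is nonpositive. If $\beta>d$, it is at most $R(a+\beta-v)=R|v-\omega|$, by (B.4). ∎

### B.5 Proof of Theorem 3

The set $\mathcal M$ contains $(A,\pm B)$, so Proposition 1 with $\tau=0$ gives $J_\star(x_0)\ge h_1^\top x_0$.

For the upper bound, fix the true signs and let
$$V_t:=p^\top x_t+\sum_{j:\ \hat\sigma_{j,t}\ne\sigma_j}\Lambda_j(x_t).$$
Since $\sum_j\Lambda_j(x)=2c^\top x$, we have $\mathbb EV_0=h_1^\top x_0$.

Consider a transition from $x$ to $v$ with disturbance $w$. By (3.2), $V_t=s^\top x+p^\top(v-w)$. On $I_j$, the vector $w$ equals $\varepsilon^+$ if estimate $j$ is correct, and $\varepsilon^-$ otherwise. Let $I_0$ be the set of unactuated coordinates. The right side of (A.2) minus its left side equals
$$\sum_{j=1}^m\rho_j+\sum_{i\in I_0}(\gamma_i|w_i|-p_iw_i),\tag{B.7}$$
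where $\rho_j=\delta_j^+-q_j\Lambda_j(v)$ for a correct estimate and $\rho_j=\delta_j^--(1-q_j)\Lambda_j(v)$ for a wrong one.

Before projection, $q_j$ equalizes these two expressions. If it is projected to $1$, their minimum is $\delta_j^-$. If it is projected to $0$, their minimum is $\delta_j^+$. In all cases, including $\Lambda_j(v)=0$,
$$\rho_j\ge\min\big\{\delta_j^+,\ \delta_j^-,\ \tfrac12(\delta_j^++\delta_j^--\Lambda_j(v))\big\}.$$

Put $y:=(v-(A+D)x)_+$ and $Y_j:=\sum_{i\in I_j}(\gamma_i-p_i)y_i$ for $j=0,\dots,m$. Since $|BKx|=Dx$, we have $|\varepsilon^\pm|\ge y$ and, by (A.1), $\frac12(|\varepsilon^+|+|\varepsilon^-|)\ge Dx+y$. Hence $\delta_j^\pm\ge Y_j$. Using (4.4) and $v\le(A+D)x+y$, we also get
$$\tfrac12(\delta_j^++\delta_j^-)\ge Y_j+\big((\gamma-p)^\top|B_j|\big)E_jx\ge Y_j+\tfrac12\Lambda_j(v)-\tfrac12\Lambda_j(y).$$
Thus $\rho_j\ge Y_j-\frac12\Lambda_j(y)$. The last sum in (B.7) is at least $Y_0$. Consequently, (B.7) is at least $(\gamma-p-c)^\top y\ge0$, and Lemma 2 applies. ∎

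### B.6 Proof of Theorem 4

Let $g=1+2a$ and
$$U_t:=\max\Big\{x_t-g\min_kz_t^{(k)},\ \ gx_t-g\max_kz_t^{(k)}\Big\}.$$
Write $x=x_t$, $v=x_{t+1}$, and let $z\le\bar z$ be the histories of $k_t$ and $-k_t$. After the transition they become $z+v$ and $\bar z+|v-2ax|$.

Therefore $U_{t+1}$ is the largest of the three numbers
$$v-g(z+v),\qquad gv-g\max\{z+v,\ \bar z+|v-2ax|\},\qquad v-g\big(\bar z+|v-2ax|\big).$$
Since $g\ge1$ and $v\ge0$, the first two are at most $-gz$, and the third is at most $2ax-g\bar z$. Hence
$$x_t+U_{t+1}\le\max\{x-gz,\ gx-g\bar z\}=U_t.$$
Sum over $t\le T$. We have $U_0=gx_0$ and
$$U_{T+1}\ge-gz^{(\sigma)}_{T+1}=-g\sum_{t\le T}|w_t|,$$
which proves the bound. Optimality for $a\ge\frac12$ follows from Corollary 1 with $d=a$. ∎

### B.7 Proof of Theorem 5

By (L3) and Propositions 1 and 2, the policy $\mu_H$ with $H(x)=h_1^\top x$ is optimal, and $J_\star=H$, whenever
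$$\gamma\ge h_1\qquad\text{and}\qquad c^\top Ax\le(\gamma-h_1)^\top|BKx|\quad\text{for all }x\ge0.\tag{B.8}$$

*Proof of (i).* Condition (B.8) holds because
$$c^\top Ax\le\lambda c^\top x=\lambda p^\top BKx\le(\gamma-h_1)^\top|BKx|.$$

*Proof of (ii).* It is NP-complete to decide whether a simple graph has a cut with at least $k$ edges [16]. Let the graph have vertices $1,\dots,N$, a total of $\ell$ edges, and maximum cut size $C$.

Introduce states $x_o,x_r,x_f$, and a state $x_{ij}$ for each ordered pair of adjacent vertices. Omitting disturbances, define the dynamics by
$$x_o^+=0,\qquad x_r^+=4kx_o,\qquad x_f^+=x_r+\sigma u_f,\qquad x_{ij}^+=2x_o+\sigma(u_i-u_j),$$
with constraints $|u_f|\le x_r$ and $|u_i|\le x_o$. Then $D\le A$ and $A^3=0$.

Take $s=\mathbf 1$. The recursion for $p_k$ stops after two steps, with $p_o=1+4\ell+4k$ and all other entries equal to $1$. Both orientations of each edge occur, so $(B^\top p)_i=0$ for each vertex $i$. Thus $c=\mathbf e_r$, and the vertex entries of $S$ may be chosen freely.

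Set $\gamma=h_1+\sum_{(i,j)}\mathbf e_{ij}$. Then
$$c^\top Ax-(\gamma-h_1)^\top|Bu|=4kx_o-2\sum_{\text{edges }\{i,j\}}|u_i-u_j|.\tag{B.9}$$
The sum is convex in $u$, so its maximum over the input box is attained at a vertex of the box and equals $2Cx_o$.

If $C\ge k$, choose the vertex entries of $S$ according to a maximum cut. Then (B.8) holds, and $J_\star(0)=0$.

If $C<k$, apply Proposition 1 with $\tau=2$, $x_0=0$, $x_1=M\mathbf e_o$ and $x_2=Ax_1+|Bu_1|$, where the subscripts now denote time. The equality in (L3) and (B.9) give, for every policy,
$$J_\mu(0)\ge M(h_1-\gamma)^\top\mathbf e_o+4(k-C)M\ge4M.$$
Since $M$ is arbitrary, $J_\star(0)=+\infty$. The construction has polynomial size, which proves the claim. ∎

## References

[1] F. Bencherki, T. J. Meijer and A. Rantzer. Minimax optimal dual control of positive systems: An exact solution for scalar input-sign uncertainty. arXiv preprint, August 2026.

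[2] F. Bencherki and A. Rantzer. Minimax adaptive control for finite sets of positive linear systems. arXiv:2607.26816, 2026.

[3] A. A. Feldbaum. Dual control theory I. *Avtomat. i Telemekh.* 21(9), 1240–1249, 1960.

[4] G. Didinsky and T. Başar. Minimax adaptive control of uncertain plants. *IEEE Conf. Decis. Control*, 2839–2844, 1994.

[5] G. Vinnicombe. Examples and counterexamples in finite L2-gain adaptive control. *Int. Symp. Math. Theory Netw. Syst.*, 2004.

[6] A. Rantzer. Minimax adaptive control for a finite set of linear systems. *Learn. Dyn. Control*, 893–904, 2021.

[7] A. Rantzer. On minimax optimal dual control for fully actuated systems. *Amer. Control Conf.*, 2025. arXiv:2511.22753.

[8] A. Rantzer. Minimax optimal adaptive control for systems on cones. *IEEE Conf. Decis. Control*, 2025. arXiv:2511.22758.

[9] A. Rantzer. Minimax optimal dual control – The single input case. arXiv:2604.18550, 2026.

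[10] D. Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.

[11] A. Rantzer. Explicit solution to Bellman equation for positive systems with linear cost. *IEEE Conf. Decis. Control*, 6154–6155, 2022.

[12] Y. Li and A. Rantzer. Exact dynamic programming for positive systems with linear optimal cost. arXiv:2306.02072, 2023.

[13] A. Gurpegui, E. Tegling and A. Rantzer. Minimax linear optimal control of positive systems. *IEEE Control Syst. Lett.* 7, 3920–3925, 2023.

[14] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[15] B. De Meyer. Repeated games, duality and the central limit theorem. *Math. Oper. Res.* 21(1), 237–251, 1996.

[16] M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1(3), 237–267, 1976.
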